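# A SHORT PROOF OF THE CHARACTERIZATION OF BAYES-CLOSED DESCRIPTIONS

Claude

*Autonomous unpublished manuscript*

A finite-dimensional description of a posterior density is *Bayes-closed* if it can be updated without knowing the density. Kulhavý's theorem identifies such descriptions, up to a regular transformation, with linear functionals of the log-density. We derive it from the Lagrange multiplier rule. Let the log-densities be square integrable and form a relatively open convex set. Then a continuously differentiable description closed under all Bayes translations is a locally one-to-one function of its own derivative at a single point. If its rank is constant, the transformation is regular, and closure under the likelihoods of one model suffices, provided their logarithms generate a dense group modulo constants. A second short argument covers merely continuous descriptions closed under all translations.

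## 1. INTRODUCTION

A recursive estimator with bounded memory keeps a few numbers in place of the posterior density. These numbers can stay exact only if their old values and the new data determine their new values. Moments usually lack this property, so it is natural to ask which descriptions have it.

Kulhavý answered the question in [1, Result 1]. Inner products of the log-density with fixed zero-mean functions are Bayes-closed, and the remaining Bayes-closed descriptions arise from them by continuous regular transformations. The proof in [1] is an outline: take logarithms, reduce to linear functionals, and apply the Riesz theorem. The reduction is the substance of the matter, and the details are deferred to [2]; see also the sequel [3]. We have not had access to the texts of [2, 3], so our comparison is with that outline. The linear structure of log-densities has since been developed under the name of Bayes Hilbert spaces [4]. A recent linearity result [5, Proposition B.2] concerns summaries which are assumed to merge by vector addition.

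Our approach rests on one observation. Closure says that the updated description is constant on each level set of the old one. By the Lagrange rule, its gradients are then combinations of the old gradients. Hence the gradients at one suitable point span the gradients everywhere, and they are the required linear functionals. No functional equation has to be solved, and neither an implicit function theorem nor smoothness of the updating rule is needed.

The passage to logarithms and the Hilbert space setting are Kulhavý's. Comparing gradients along level sets is a classical device in the theory of sufficient statistics [6]. We prove the multiplier rule by McShane's penalty method [7], in a constant-rank form (cf. Janin [8]). The rounding argument of Section 4 comes from the theory of closed subgroups of $\mathbb R^d$ [9].

Section 2 fixes the setting. Section 3 contains the whole proof for continuously differentiable descriptions. Section 4 removes differentiability and treats the family of all densities with square-integrable logarithm. The statement in [1] does not define "regular" or say how rich the family and the likelihoods must be. We make these points explicit, and Section 5 shows that the unrestricted reading is false.

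## 2. PRELIMINARIES

### 2.1 Bayes rule as a translation

Let $r$ be a probability density on the parameter space $\Theta$ with respect to a measure $\lambda$. Let $H=L_2(\Theta,\mathscr T,r)$, with
$$\langle f,g\rangle=\int f(\theta)\,g(\theta)\,r(\theta)\,\lambda(\mathrm d\theta).$$
Let $\mathscr F$ be a nonempty family of densities whose logarithms lie in $H$. For every likelihood $m(x_t;\theta)$ of the model, $\mathscr F$ is assumed to be preserved by the Bayes rule
$$p(\theta\mid x_t)\propto m(x_t;\theta)\,p(\theta\mid x_{t-1}). \tag{1}$$

We work with unnormalized log-densities and put
$$U=\{\ln p+c \mid p\in\mathscr F,\ c\in\mathbb R\},\qquad X=\operatorname{span}(U-U).$$
The space $X$ contains the constants and carries the norm of $H$. It need not be closed or finite-dimensional. The rule (1) becomes the translation $f\mapsto f+\ln m$. Let $S$ be the set of finite sums of log-likelihoods and constants. Then $U+S\subset U$ and $S\subset X$.

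For the necessity part we give the following meaning to a rich family.

**Assumption A.** The set $U$ is convex and open in its affine hull.

Openness is what gives the Fréchet derivative its usual meaning. The assumption holds for the positive probabilities on a finite set. It also holds for exponential families with log-densities in $H$ and an open convex set of natural parameters. Sections 3 and 4.1 never use normalizability, so $U=H$ is allowed there too.

### 2.2 Descriptions and transformations

A *description* is a mapping $\chi:U\to\mathbb R^n$ with $\chi(f+c)=\chi(f)$ for all constants $c$. For $r>0$ this is just a function on $\mathscr F$. Its level sets are called *classes*.

Continuity and differentiability refer to the norm of $H$, and $C^1$ means continuously Fréchet differentiable. The *rank* of $\chi$ at $f$ is the rank of $D\chi(f):X\to\mathbb R^n$. The *gradient* of an entry $\chi_i$ at $f$ is the Riesz representative of $D\chi_i(f)$ in the closure of $X$.

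A mapping $\Phi$ from an open subset of $\mathbb R^k$ to $\mathbb R^n$ is *regular* if it is $C^1$ and its Jacobian matrix has rank $k$ everywhere. By the mean value inequality, a $C^1$ mapping is one-to-one near any point where its Jacobian matrix has rank $k$.

## 3. FORM OF A BAYES-CLOSED DESCRIPTION

### 3.1 Closure requirements

A description is *closed under* $s\in X$ if
$$\chi(f)=\chi(g)\ \Longrightarrow\ \chi(f+s)=\chi(g+s) \tag{2}$$
whenever all four arguments lie in $U$. Two forms of Bayes closure appear in [1], and we treat both.

**Requirement M** (model likelihoods; cf. [1, Requirement 2]). The description is closed under every $s\in S$.

**Requirement T** (all Bayes translations; cf. [1, Remark 2]). The description is closed under every $s\in X$.

Requirement T implies Requirement M. For continuous descriptions the two coincide when $S$ is dense in $X$, by passing to the limit in (2).

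### 3.2 Multiplier rule

When the rank equals $n$, the following lemma is an instance of the textbook Lagrange rule. We include a proof, which also covers dependent entries.

**Lemma 1.** Let $\chi$ and $\psi$ be $C^1$ near a point $f$ of a normed affine space, with values in $\mathbb R^n$ and $\mathbb R$ respectively. Suppose that the rank of $\chi$ is largest at $f$, and that $\chi(g)=\chi(f)$ implies $\psi(g)=\psi(f)$. Then $D\chi(f)v=0$ implies $D\psi(f)v=0$.

*Proof.* We may take $f=0$, $\chi(0)=0$ and $\psi(0)=0$. Let $k$ be the rank at $0$. Restrict both mappings to a finite-dimensional subspace which contains $v$ and on which $D\chi(0)$ still has rank $k$, and use Euclidean coordinates there.

On a small closed ball about $0$, let $z_j$ minimize
$$\psi(z)+|z|^2+j\,|\chi(z)|^2 .$$
The minimum is at most $0$. Hence every limit point $z$ of $(z_j)$ satisfies $\chi(z)=0$ and $\psi(z)+|z|^2\le0$. The first relation gives $\psi(z)=0$, and the second then gives $z=0$. Thus $z_j\to0$. For large $j$ the minimum is interior, so
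$$D\psi(z_j)+2z_j^{\mathsf T}=-2j\,\chi(z_j)^{\mathsf T}D\chi(z_j).$$
Appending the left-hand side as a row to $D\chi(z_j)$ therefore gives a matrix of rank at most $k$. This bound survives in the limit. Since $D\chi(0)$ already has rank $k$, the row $D\psi(0)$ is a combination of its rows. □

### 3.3 Characterization

**Result 1.** (a) For any $h_1,\dots,h_k\in H$ with $\langle h_i,1\rangle=0$, the mapping
$$Lf=(\langle h_1,f\rangle,\dots,\langle h_k,f\rangle) \tag{3}$$
is $C^1$ on $H$ and defines a description satisfying Requirements T and M.

(b) Under Assumption A, let $\chi:U\to\mathbb R^n$ be a $C^1$ description such that either

- (i) $\chi$ satisfies Requirement T, or
- (ii) $\chi$ satisfies Requirement M and has constant rank, and $S-S$ is dense in $X$.

Let $f_0$ be a point where the rank takes its largest value $k\le n$. Let $h_1,\dots,h_k$ be linearly independent gradients of entries of $\chi$ at $f_0$. Then $\langle h_i,1\rangle=0$ and
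$$\chi=\Phi\circ L, \tag{4}$$
where $\Phi$ is $C^1$ and locally one-to-one on the open set $L(U)\subset\mathbb R^k$. The transformation $\Phi$ is regular if and only if $\chi$ has constant rank.

*Proof.* (a) The mapping $L$ is bounded and linear, vanishes on constants, and satisfies $L(f+s)=Lf+Ls$.

(b) Write $N(f)=\ker D\chi(f)$ and $N=N(f_0)$. Thus $N$ is the kernel of $L$ in $X$. Since $\chi$ ignores constants, $1\in N$, which means $\langle h_i,1\rangle=0$.

*Step 1: $N\subset N(g)$ for all $g\in U$.* Suppose that $\chi$ is closed under $s$, that $f,f+s\in U$, and that the rank at $f$ is $k$. Lemma 1, applied to each $\psi=\chi_i(\,\cdot+s)$, gives
$$N(f)\subset N(f+s). \tag{5}$$
In case (i), take $f=f_0$ and $s=g-f_0$.

In case (ii), both sides of (5) have codimension $k$, so they are equal for all $f\in U$ and $s\in S$. If $g=f_0+s-s'\in U$ with $s,s'\in S$, then
$$N=N(f_0+s)=N(g+s')=N(g).$$
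Such points are dense in $U$, and continuity of $D\chi$ gives $N\subset N(g)$ everywhere.

*Step 2: factorization.* If $f,g\in U$ and $Lf=Lg$, the segment from $f$ to $g$ lies in $U$ and is parallel to $N$. By Step 1, $\chi$ is constant on it. Hence (4) defines $\Phi$.

*Step 3: properties of $\Phi$.* Choose a linear $R:\mathbb R^k\to X$ with $LR=I$, so that $X=N\oplus R(\mathbb R^k)$. For $f\in U$ and small $z$,
$$\Phi(Lf+z)=\chi(f+Rz). \tag{6}$$
Thus $L(U)$ is open, $\Phi$ is $C^1$, and $D\Phi(Lf)=D\chi(f)R$. This matrix has the same rank as $D\chi(f)$, because $D\chi(f)$ vanishes on $N$. The claim about regularity follows, and with it case (ii).

In case (i), the mapping $z\mapsto\chi(f_0+Rz)$ has rank $k$ at $0$, so it is one-to-one near $0$. Closure under $f_0-f$ transfers this property to the mapping (6). □

## 4. EXTENSIONS

### 4.1 Continuous descriptions

A continuous transformation of (3) is continuous. The next result therefore assumes the least regularity possible. In particular, it covers Fréchet differentiable descriptions with a discontinuous derivative.

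We use Brouwer's invariance of dimension [10]: *if a nonempty open subset of $\mathbb R^d$ admits a continuous one-to-one mapping into $\mathbb R^n$, then $d\le n$.*

**Result 2.** Under Assumption A, every continuous description $\chi:U\to\mathbb R^n$ satisfying Requirement T has the form (4). Here $L$ is as in Result 1(a), $k\le n$, and $\Phi$ is continuous and locally one-to-one on the open set $L(U)$.

*Proof.* Let $V$ consist of the $v\in X$ such that $\chi(g+av)=\chi(g)$ whenever $a\in\mathbb R$ and $g,g+av\in U$. The set $V$ contains the constants and is stable under scalar multiplication. It is closed in $X$, because $\chi$ is continuous and $U$ is open. For $v,v'\in V$ and small $a$,
$$\chi(g+av+av')=\chi(g+av)=\chi(g).$$
So $\chi$ is locally constant, hence constant, on segments parallel to $v+v'$. Thus $V$ is a closed linear subspace.

Let $f\in U$, and let $E\subset X$ be a finite-dimensional subspace with $E\cap V=\{0\}$. We claim that $e\mapsto\chi(f+e)$ is one-to-one near $0$ in $E$. Otherwise it takes equal values at points $e_j\ne e_j'$ tending to $0$. Put $d_j=e_j-e_j'$. By Requirement T,
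$$\chi(g+d_j)=\chi(g)\qquad\text{whenever } g,\ g+d_j\in U .$$
Pass to a subsequence along which $d_j/\|d_j\|$ tends to a unit vector $v\in E$. Given $g,g+av\in U$ with $a>0$, put $q_j=\lfloor a/\|d_j\|\rfloor$. Then $q_jd_j\to av$. For large $j$ the points $g,g+d_j,\dots,g+q_jd_j$ lie in $U$ and share one description. In the limit, $\chi(g+av)=\chi(g)$. Hence $v\in V$, a contradiction.

Invariance of dimension now gives $\dim E\le n$ for every such $E$. So $V$ has codimension $k\le n$ in $X$. Being closed, it is the common kernel of $k$ independent bounded functionals, which have the form (3) by the Riesz theorem. They vanish on constants. By the definition of $V$, (4) defines $\Phi$. Formula (6), with $R$ chosen as before, shows that $L(U)$ is open and $\Phi$ is continuous. The claim, applied to $E=R(\mathbb R^k)$, shows that $\Phi$ is locally one-to-one. □

**Remark 1.** Brouwer's theorem serves only to count the functionals. For finite-dimensional $X$, everything except the bound $k\le n$ follows without it. For that bound it cannot be avoided, since any continuous injection $\mathbb R^d\to\mathbb R^n$, applied to the log-odds of a distribution on $d+1$ points, satisfies Requirement T.

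**Remark 2.** In Results 1 and 2, $L$ is locally constant on each class. Hence $\Phi$ is globally one-to-one whenever the classes are connected. Conversely, every one-to-one function of $L$ satisfies Requirement T.

### 4.2 Family of all densities

The family of all densities with logarithm in $H$ may violate Assumption A, because a small perturbation in $H$ can destroy normalizability. This does not affect the conclusion.

**Result 3.** Let $\mathscr F$ consist of all densities with logarithm in $H$. Let $\chi:U\to\mathbb R^n$ be a continuous description closed under all bounded $s$. Then (4) holds with $L$ as in Result 1(a), $k\le n$, and $\Phi:\mathbb R^k\to\mathbb R^n$ continuous and locally one-to-one. If $\chi$ is the restriction of a $C^1$ mapping on $H$, then $\Phi$ can be taken $C^1$, and regular if that mapping has constant rank.

*Proof.* Fix $f\in U$. The affine space $U_0=f+L_\infty$ lies in $U$, satisfies Assumption A, and is dense in $H$. On $U_0$, apply Result 2, or Result 1 in the $C^1$ case. Restricting a derivative to the dense subspace $L_\infty$ does not change its rank. We obtain (4) on $U_0$, with $L(U_0)=\mathbb R^k$. Both sides of (4) are continuous on $U$, so they agree on $U$. □

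## 5. ROLE OF THE ASSUMPTIONS

This section is not needed for the proofs above. It shows why the hypotheses on the description and the likelihoods appear.

**Example 1.** Take all positive probabilities on $\Theta=\{1,2,3\}$, with $r$ uniform, and put
$$\alpha=\log_2\frac{p(1)}{p(3)},\qquad \beta=\log_2\frac{p(2)}{p(3)} .$$
Each of the following descriptions satisfies Requirement T.

- The fractional part of $\alpha$ is discontinuous. So continuity has to be assumed.
- The description $\alpha^3$ has nonconstant rank, unlike any regular transformation of (3). So constant rank has to be assumed if $\Phi$ is to be regular.
- The description $(\cos\alpha,\sin\alpha)$ has disconnected classes, unlike any one-to-one function of (3). So in general $\Phi$ is only locally one-to-one.

For finite-dimensional families with at least two free parameters, the density condition in Result 1(b)(ii) is necessary.

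**Result 4.** Let Assumption A hold with $3\le\dim X<\infty$, and suppose that $S-S$ is not dense in $X$. Then some smooth scalar description of constant rank satisfies Requirement M but has no representation (4) with $\Phi$ locally one-to-one.

*Proof.* Every proper closed subgroup of a finite-dimensional real vector space is mapped into $\mathbb Z$ by some nonzero linear functional [9]. Let $\alpha$ be such a functional for the closure of $S-S$. It vanishes on constants, since these form a line in $S$. Choose a functional $\beta$, independent of $\alpha$, which also vanishes on constants. Extend both continuously and linearly to $H$, and put
$$\chi=\beta+\sin 2\pi\alpha. \tag{7}$$
This description has rank one everywhere, and $\chi(f+s)=\chi(f)+\beta(s)$ for $s\in S$. Under (4) with $\Phi$ locally one-to-one, each class would coincide locally with an affine subspace. But in the coordinates $(\alpha,\beta)$ the classes of (7) are sine curves. □

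**Example 2.** In Example 1, observe a binary output with success probabilities $2/3,\ 1/2,\ 1/3$ for $\theta=1,2,3$. Each observation changes $\alpha$ by $\pm1$, so (7) is updated exactly. Thus the necessity part of [1, Result 1] fails if it is read for an arbitrary single model.

**Example 3.** Consider the regression $y=\theta u+e$ with arbitrary real input $u$, and let both $e$ and $r$ be standard normal. Take the family $p(\theta)\propto\exp(z\theta-w\theta^2/2)$ with $w>0$. An observation adds $(u^2,uy)$ to $(w,z)$. Hence $S-S=X$, and Result 1(b)(ii) applies to this model.

The $C^1$ description $(\max\{1-w,0\})^2$ also satisfies Requirement M. It is constant on an open set without being constant, so it is not a locally one-to-one function of any $L$. Under Requirement M alone, constant rank therefore cannot be dropped even for this weaker conclusion.

## 6. CONCLUDING REMARKS

For smooth descriptions, Kulhavý's theorem comes down to the inclusion (5). At a point of largest rank, a direction which the description does not see before an update remains unseen after it. The argument also identifies the functions $h_i$, which are gradients of the given description at any such point.

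Assumption A, or its substitute in Result 3, is our precise form of the richness which [1] asks of the family. We make no necessity claim for families that are not covered by either.

## REFERENCES

[1] R. Kulhavý: Recursive Bayesian estimation under memory limitation. Kybernetika *26* (1990), 1–16.

[2] R. Kulhavý: A Bayes-closed approximation of recursive non-linear estimation. Internat. J. Adaptive Control and Signal Processing *4* (1990), 271–285.

[3] R. Kulhavý: Recursive nonlinear estimation: geometry of a space of posterior densities. Automatica *28* (1992), 313–323.

[4] K. G. van den Boogaart, J. J. Egozcue and V. Pawlowsky-Glahn: Bayes Hilbert spaces. Aust. N. Z. J. Stat. *56* (2014), 171–194.

[5] T. Wakayama and S. Banerjee: Coherent amortized evidence synthesis for hierarchical Bayesian models. Preprint arXiv:2612.02128, 2026.

[6] B. O. Koopman: On distributions admitting a sufficient statistic. Trans. Amer. Math. Soc. *39* (1936), 399–409.

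[7] E. J. McShane: The Lagrange multiplier rule. Amer. Math. Monthly *80* (1973), 922–925.

[8] R. Janin: Directional derivative of the marginal function in nonlinear programming. Math. Programming Study *21* (1984), 110–126.

[9] N. Bourbaki: General Topology, Chapters 5–10. Springer, Berlin 1989, Chapter VII, §1.

[10] L. E. J. Brouwer: Beweis der Invarianz der Dimensionenzahl. Math. Ann. *70* (1911), 161–165.
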